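\documentclass{article}

\usepackage{fourier}
\usepackage{amsmath, amsthm, dsfont}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Log-concave fluctuations in importance sampling\\ of convex rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\d{\mathrm{d}}
\def\E{\mathds{E}}
\def\P{\mathds{P}}
\def\R{\mathds{R}}
\def\Var{\mathds{V}\mathrm{ar}}

\begin{document}

\maketitle

\begin{abstract}
The sample size needed to estimate the probability of a rare event $A$ by importance sampling is governed by the mean $D$ of the log-likelihood ratio and by the limit law of its fluctuations. We ask which limit laws can occur. For Gaussian inputs and the optimal Gaussian auxiliary density, every law occurs if $A$ is unrestricted, whereas convex events produce exactly the centered log-concave laws. This follows from a non-asymptotic, dimension-free inequality: for any log-concave target and any Gaussian auxiliary density, the smoothed density of the log-likelihood ratio is log-concave up to an explicit error term, whose order is optimal. For convex events we also show that the Chatterjee--Diaconis condition $n \gg e^D$ is always necessary for consistency, we find the best second-order lower bound on $\log n$, and we show that in the critical window, Aitken's extrapolation of three inconsistent estimates bounds the probability from above.
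\end{abstract}

\section{Introduction}

\subsection{The critical window of rare-event importance sampling}

Let $f$ be a density on $\R^d$, let $A \subset \R^d$ have probability $p > 0$ under $f$, and let $f|_A$ be the density $f$ conditioned on $A$. Given i.i.d.\ samples $X_i$ from an auxiliary density $g$, the importance sampling estimator $\hat p$ of $p$ satisfies
\[ \frac{\hat p}{p} = \frac{1}{n} \sum_{i=1}^n \ell_A(X_i) \ \text{ with } \ \ell_A = \frac{f|_A}{g}. \]
Its behavior is dictated by the law of the log-likelihood ratio
\[ R = \log \ell_A(Y_A), \quad Y_A \sim f|_A, \]
whose mean $D$ is the Kullback--Leibler divergence $D(f|_A, g)$. Chatterjee and Diaconis~\cite{CD} proved that if $R$ is concentrated, then about $e^D$ samples are needed. Beh, Flayac, Morio and Simatos~\cite{BFMS} refined this in triangular schemes, where $d$, $f$, $g$ and $A$ vary with $n \to \infty$. Their Theorem~1 states that
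\begin{equation} \label{eq:NSC}
	\hat p / p \Rightarrow 1 \ \text{ if and only if } \ R - \log n \Rightarrow -\infty.
\end{equation}
To exploit this criterion, they assume that for some scale $1 \ll L \ll D$,
\begin{equation} \label{eq:fluct}
	\bar L := \frac{R - D}{L} \Rightarrow \bar L_\infty.
\end{equation}
In the critical window $n = e^{D + cL}$, the estimator is then consistent if $\P(\bar L_\infty \geq c) = 0$ and is not if $\P(\bar L_\infty > c) > 0$~\cite[Lemma~4]{BFMS}.

The law of $\bar L_\infty$ is left unspecified there, and the question of this paper is: \emph{which laws can it be?} The answer decides whether the window can have a finite right end, and whether fewer than $e^D$ samples can suffice. It also decides whether $\hat p$ can settle at a wrong value over part of the window before it resumes its growth.

We answer this question for the main example of~\cite{BFMS}, in which $f$ is standard Gaussian and $g = g_A$ is the Gaussian density with the same mean and covariance as $f|_A$, i.e., the density targeted by the cross-entropy method~\cite{RK}. If $A$ is arbitrary, every law occurs. If $A$ is convex, \emph{the possible laws are exactly the centered log-concave ones} (Theorems~\ref{thm:limit} and~\ref{thm:converse}). The restriction comes from a non-asymptotic inequality which holds for every log-concave $f$ and every Gaussian $g$ (Theorem~\ref{thm:main}). Consequences for $\hat p$ are given in Section~\ref{sec:consistency}.

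As far as we know, earlier results on the shape of $R$ cover two situations. In product models, $\bar L_\infty$ is normal by the central limit theorem; asymptotic normality is also the assumption under which Brown~\cite{Brown} obtains the cutoff profile of the independence Metropolis--Hastings algorithm. If $f$ and $g$ are Gaussian with the same covariance, then $R$ is an affine function of $Y_A$, and it is log-concave for convex $A$ by Pr\'ekopa's theorem~\cite{Prekopa}. For nonlinear functions of general log-concave vectors, much is known about concentration and anti-concentration: see~\cite{BM} for the log-density, \cite{Letwin} for quadratic forms and~\cite{Bourgain, CW} for polynomials. These results do not identify limit laws. Closest in spirit to ours is Chatterjee's second-order Poincar\'e inequality~\cite{Chatterjee}, by which a function of a Gaussian vector with a small Hessian is nearly normal. Theorem~\ref{thm:main} is a statement of this kind in which both the input and the output are only log-concave. It is dimension-free thanks to the recent solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture~\cite{BK, BKL, SZ}.

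\subsection{Convex setting}

By the \emph{convex setting} we mean that $f$ is log-concave, that $A$ is convex with $p > 0$, and that $g$ is a Gaussian density with mean $\mu$ and covariance $\Sigma$. Then $f|_A$ is log-concave and $R$ has moments of all orders. With $\Sigma_A$ the covariance matrix of $Y_A$, we set
\[ \sigma^2 = \Var(R) \ \text{ and } \ \beta = \lambda_{\max} \left( \Sigma^{-1/2} \Sigma_A \Sigma^{-1/2} \right). \]
Thus $\beta$ is the largest factor by which $g$ underestimates a variance of $f|_A$. For $g = g_A$ we have $\beta = 1$.

As in~\cite{BFMS}, asymptotic statements concern a sequence of problems whose index is not displayed. We always assume that $n \to \infty$, and we call $\hat p$ consistent when $\hat p / p \Rightarrow 1$.

\subsection{Notation}

We write $\Rightarrow$ for convergence in distribution, $u \ll v$ for $u / v \to 0$, $\lVert x \rVert$ for the Euclidean norm and $\lVert \cdot \rVert_q$ for the $L^q$ norm of a random variable. The total variation and quadratic Wasserstein distances are $d_{\mathrm{TV}}$ and $W_2$. The variables $N$, $E$ and $\zeta$ are standard normal, standard exponential and Laplace (with density $e^{-\lvert x \rvert}/2$), and are independent of everything else. A law on $\R$ is log-concave if it has a log-concave density or is a Dirac mass; this class is closed under weak limits~\cite{Borell}. The letter $C$ denotes universal constants.

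Finally, $K$ is the universal constant in the KLS theorem~\cite[Theorem~1.1]{BKL}: if $Z$ has a log-concave density on $\R^d$ and covariance matrix $\Gamma$, then for every locally Lipschitz $u$ with $u(Z)$ square integrable,
\begin{equation} \label{eq:KLS}
	\Var(u(Z)) \leq K \lambda_{\max}(\Gamma) \, \E \lVert \nabla u(Z) \rVert^2.
\end{equation}

\section{The law of the log-likelihood ratio, and relation with Pr\'ekopa's theorem}

\subsection{Log-concavity up to a sharp error term}

The variable $R$ need not be log-concave. For instance, if $f$ is standard Gaussian, $A$ is a half-line and $g = g_A$, then $\log \ell_A$ is a quadratic function whose minimum is interior to $A$, so the density of $R$ is unbounded. We therefore look at $R$ at a finite resolution $\tau$, through the function
\[ \Lambda(s) = - \log \E \left[ e^{- \lvert R - s \rvert / \tau} \right] \in [0, \infty), \quad s \in \R. \]
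The density of $R + \tau \zeta$ is $e^{-\Lambda} / (2\tau)$, so this variable is log-concave exactly when $\Lambda$ is convex.

\begin{theorem} \label{thm:main}
	Consider the convex setting and let $\tau \geq 1$. There is a convex function $\Lambda^*: \R \to \R$ such that
	\begin{equation} \label{eq:sandwich}
		\Lambda \leq \Lambda^* \leq \Lambda + \frac{K \beta}{2 \tau} (\Lambda + 2)^2.
	\end{equation}
	In particular, there is a log-concave random variable $\Xi$ such that
	\begin{equation} \label{eq:TV}
		d_{\mathrm{TV}}(R + \tau \zeta, \Xi) \leq \frac{K \beta}{2 \tau} \left( 4 + \log \left( 1 + \frac{\sigma}{\tau} \right) \right)^2.
	\end{equation}
\end{theorem}

So for $g = g_A$ and large $\sigma$, the law of $R$ spreads over a range $\sigma$ and is nearly log-concave at every resolution $\tau \gg \log^2 \sigma$. The proof adapts the transport approach to Pr\'ekopa's theorem, which goes back to McCann~\cite{McCann}. The point is that $\log \ell_A$ only has to be nearly affine along the transport segments, and that these segments are short in every dimension. The second fact is the content of the next lemma, whose proof follows an argument of Otto and Villani~\cite{OV}.

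\begin{lemma} \label{lemma:W2}
	Let $\rho$ be a log-concave density with covariance matrix $\Gamma$ and let $P = K \lambda_{\max}(\Gamma)$. If $\nu$ is a probability density with $\nu \leq e^a \rho$, then $W_2(\nu, \rho) \leq \sqrt{P} (a + 2)$.
\end{lemma}

\begin{proof}
	Let $(T_t)$ be the Markov semigroup of the Dirichlet form $\int \lVert \nabla u \rVert^2 \rho$ and let $\nu^t = T_t(\nu / \rho) \rho$. Since $\rho$ is log-concave, $(\nu^t)$ is the gradient flow of $D(\cdot, \rho)$ for $W_2$~\cite{ASZ}. The integral of its squared speed over a time interval thus equals the decrease of $D(\cdot, \rho)$ over that interval~\cite[Chapter~11]{AGS}, and the Cauchy--Schwarz inequality gives
	\[ W_2(\nu^t, \nu^{t'})^2 \leq (t' - t) D(\nu^t, \rho), \quad 0 \leq t \leq t'. \]
	We have $D(\nu, \rho) \leq a$ and $\Var_\rho(\nu / \rho) \leq e^a$. By~\eqref{eq:KLS}, it follows that
	\[ D(\nu^t, \rho) \leq \Var_\rho(\nu^t / \rho) \leq e^{a - 2t/P}. \]
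	In particular $\nu^t \to \rho$ in total variation. Cut the time axis at $t_j = P(a/2 + j)$, $j \geq 0$. The triangle inequality and the lower semicontinuity of $W_2$ give
	\[ W_2(\nu, \rho) \leq \sqrt{t_0 a} + \sum_{j \geq 0} \sqrt{P} e^{-j} = \sqrt{P} \left( \frac{a}{\sqrt 2} + \frac{e}{e-1} \right) \leq \sqrt{P} (a + 2). \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	The vector $Z = \Sigma^{-1/2}(Y_A - \mu)$ has a density $\rho = e^{-V}$ with $V: \R^d \to (-\infty, \infty]$ convex, and the largest eigenvalue of its covariance matrix is $\beta$. Likelihood ratios are invariant under affine changes of variables, so
	\begin{equation} \label{eq:h}
		R = h(Z) \ \text{ with } \ h(z) = \frac{1}{2} \lVert z \rVert^2 - V(z) + \frac{d}{2} \log(2\pi).
	\end{equation}
	For $s \in \R$, consider the probability density $\nu_s = e^{\Lambda(s) - \lvert h - s \rvert / \tau} \rho$. For any density $\nu$ with $D(\nu, \rho) < \infty$ we have
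	\begin{equation} \label{eq:Gibbs}
		D(\nu, \rho) + \frac{1}{\tau} \int \lvert h - s \rvert \, \nu = \Lambda(s) + D(\nu, \nu_s) \geq \Lambda(s),
	\end{equation}
	with equality for $\nu = \nu_s$.

	Fix $s_0, s_1 \in \R$ and $\theta \in (0,1)$, and let $s_\theta = (1-\theta) s_0 + \theta s_1$. Let $(Z_0, Z_1)$ be a $W_2$-optimal coupling of $\nu_{s_0}$ and $\nu_{s_1}$, and set
	\[ Z_\theta = (1-\theta) Z_0 + \theta Z_1 \ \text{ and } \ \Delta = (1-\theta) V(Z_0) + \theta V(Z_1) - V(Z_\theta) \geq 0. \]
	Since $\nu_s \leq e^{\Lambda(s)} \rho$, the vectors $Z_0$ and $Z_1$ have finite entropy and second moment, and $V(Z_0)$ and $V(Z_1)$ are integrable. Since $V$ is bounded below, $\Delta$ is integrable as well. By McCann's theorem~\cite{McCann}, $Z_\theta$ has a density $\nu$, and
	\[ \int \nu \log \nu \leq (1-\theta) \int \nu_{s_0} \log \nu_{s_0} + \theta \int \nu_{s_1} \log \nu_{s_1}. \]
	Adding $\E[V(Z_\theta)]$ to both sides gives
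	\begin{equation} \label{eq:entropy}
		D(\nu, \rho) \leq (1-\theta) D(\nu_{s_0}, \rho) + \theta D(\nu_{s_1}, \rho) - \E[\Delta].
	\end{equation}
	On the other hand, \eqref{eq:h} shows that
	\[ h(Z_\theta) = (1-\theta) h(Z_0) + \theta h(Z_1) + \Delta - \frac{\theta(1-\theta)}{2} \lVert Z_1 - Z_0 \rVert^2, \]
	and therefore
	\begin{multline} \label{eq:cost}
		\E \lvert h(Z_\theta) - s_\theta \rvert \leq (1-\theta) \E \lvert h(Z_0) - s_0 \rvert + \theta \E \lvert h(Z_1) - s_1 \rvert\\
		+ \E[\Delta] + \frac{\theta(1-\theta)}{2} W_2(\nu_{s_0}, \nu_{s_1})^2.
	\end{multline}
	Add~\eqref{eq:entropy} and $1/\tau$ times~\eqref{eq:cost}. As $\tau \geq 1$, the terms in $\E[\Delta]$ have a nonpositive sum, which is why no regularity of $V$ is needed. By~\eqref{eq:Gibbs} we obtain
	\[ \Lambda(s_\theta) \leq (1-\theta) \Lambda(s_0) + \theta \Lambda(s_1) + \frac{\theta(1-\theta)}{2\tau} W_2(\nu_{s_0}, \nu_{s_1})^2. \]
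	The triangle inequality and the elementary bound $\theta(1-\theta)(x+y)^2 \leq (1-\theta) x^2 + \theta y^2$ turn this into
	\begin{equation} \label{eq:plus}
		\Lambda(s_\theta) \leq (1-\theta) \Lambda^+(s_0) + \theta \Lambda^+(s_1) \ \text{ with } \ \Lambda^+(s) = \Lambda(s) + \frac{W_2(\nu_s, \rho)^2}{2\tau}.
	\end{equation}
	We conclude as in the sandwich theorem of~\cite{BMN}. Let $\Lambda^*$ be the convex envelope of $\Lambda^+$. On the real line, $\Lambda^*(s)$ is the infimum of $(1-\theta) \Lambda^+(s_0) + \theta \Lambda^+(s_1)$ over all representations $s = s_\theta$, so $\Lambda \leq \Lambda^* \leq \Lambda^+$. Lemma~\ref{lemma:W2} with $a = \Lambda(s)$ then gives~\eqref{eq:sandwich}.

	Let us now prove~\eqref{eq:TV}. The variable $S = R + \tau \zeta$ has density $\varphi = e^{-\Lambda} / (2\tau)$, mean $D$ and variance $v^2 = \sigma^2 + 2\tau^2$. Let $\Xi$ have density proportional to $\varphi^* = e^{-\Lambda^*} / (2\tau) \leq \varphi$. The densities of $S$ and $\Xi$ are both at least $\varphi^*$, so
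	\[ d_{\mathrm{TV}}(S, \Xi) \leq 1 - \int \varphi^* = \E \left[ 1 - e^{-(\Lambda^* - \Lambda)(S)} \right] \leq \frac{K\beta}{2\tau} \E \left[ (\Lambda(S) + 2)^2 \right]. \]
	The Cauchy--Schwarz inequality with weight $1 + (s-D)^2/v^2$ gives $\int \sqrt{\varphi} \leq \sqrt{2 \pi v}$, that is, $\E[e^{\Lambda(S)/2}] \leq \sqrt{\pi v / \tau}$. The function $x \mapsto (2 \log x + 2)^2$ is increasing and concave on $[1, \infty)$, so Jensen's inequality gives $\E[(\Lambda(S) + 2)^2] \leq (2 + \log(\pi v / \tau))^2$. Since $v \leq \sqrt{2} (\tau + \sigma)$ and $\log(\pi \sqrt 2) < 2$, this proves~\eqref{eq:TV}.
\end{proof}

The bound~\eqref{eq:sandwich} also covers the tails: the smoothed density is log-concave up to a factor $1 + o(1)$ wherever $1 + \Lambda \ll \sqrt{\tau / \beta}$. The next lemma shows that, in the convex setting, neither this range nor the order $\beta \Lambda^2 / \tau$ of the error can be improved.

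\begin{lemma} \label{lemma:sharp}
	Let $\tau \geq 1$ and $0 < \beta \leq \tau$. There is a problem in the convex setting, with $d = 1$ and this value of $\beta$, with the following property. For every convex $\Lambda^* \geq \Lambda$ and every $y \in (0, \tau / \beta]$, some $s \in \R$ satisfies
	\[ \Lambda(s) \leq y + 2 \ \text{ and } \ \Lambda^*(s) - \Lambda(s) \geq \frac{\beta y^2}{20 \tau} - 4. \]
\end{lemma}

\begin{proof}
	Let $f$ be the Laplace density and $A = [0, \infty)$, and let $g$ have mean $-(2\tau + 1)/\beta$ and variance $1/\beta$. Then $R$ has the law of $k(E)$, where $k(x) = k(0) + 2 \tau x + \beta x^2/2$. Let $y \in [0, \tau/\beta]$. The slope of $k$ is at least $2\tau$ on $[0,\infty)$ and at most $4\tau$ on $[y, y+1]$, so
	\[ e^{-y} \int_0^1 e^{-5u} \d u \leq e^{-\Lambda(k(y))} \leq e^{-y} \int_\R e^{-u - 2 \lvert u \rvert} \d u. \]
	Hence $\lvert \Lambda(k(y)) - y \rvert \leq 2$. For $y > 0$, define $\theta$ by $k(y/2) = (1-\theta) k(0) + \theta k(y)$. Then $\frac12 - \theta = \beta y / (16 \tau + 4 \beta y) \geq \beta y / (20 \tau)$. Since $\Lambda^*$ is convex and at least $\Lambda$,
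	\[ (1-\theta) (\Lambda^* - \Lambda)(k(0)) + \theta (\Lambda^* - \Lambda)(k(y)) \geq \frac{y}{2} - \theta y - 4 \geq \frac{\beta y^2}{20 \tau} - 4, \]
	so one of $s = k(0)$ and $s = k(y)$ has the required property.
\end{proof}

\subsection{Moments and limit laws}

Weak convergence in~\eqref{eq:fluct} does not by itself imply that $\bar L_\infty$ is centered. In the convex setting, the missing uniform integrability comes from a classical result~\cite{Bourgain, CW}: if $Q$ is a polynomial of degree at most two in a log-concave random vector, then $\lVert Q \rVert_4 \leq C \lVert Q \rVert_1$.

\begin{lemma} \label{lemma:moments}
	In the convex setting we have $\lVert R - D \rVert_4 \leq C (1 + \lVert R - D \rVert_1)$. In particular, $\sigma \leq C(1 + D)$.
\end{lemma}

\begin{proof}
	With the notation of~\eqref{eq:h}, the pair $(Z, V(Z) + E)$ has density $e^{-t}$ on the convex set $\{(z,t): t \geq V(z)\}$, so it is log-concave. The variable $R - D - E$ is a polynomial of degree two in this pair, which gives the first bound. For the second one, note that $\E[R_-] \leq \E[e^{-R}] \leq 1$, so that $\lVert R - D \rVert_1 = 2 \E[(D - R)_+] \leq 2 (D + 1)$.
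\end{proof}

If $f$ is Gaussian and $g = g_A$, then $D \leq D(f|_A, f) = \log(1/p)$. As $p \to 0$, the right-hand side of~\eqref{eq:TV} thus vanishes as soon as $\tau \gg (\log \log (1/p))^2$, uniformly over all dimensions and all convex events.

\begin{theorem} \label{thm:limit}
	Consider the convex setting, and assume that~\eqref{eq:fluct} holds for some $L \gg 1 + \beta$. Then $\bar L_\infty$ is log-concave, $\E[\bar L_\infty] = 0$ and $\sigma^2 / L^2 \to \Var(\bar L_\infty)$.
\end{theorem}

\begin{proof}
	Fix $\varepsilon > 0$ and take $\tau = \varepsilon L$, which is eventually at least $1$. For every $c \in \R$,
	\[ \Lambda(D + cL) = - \log \E \left[ e^{- \lvert \bar L - c \rvert / \varepsilon} \right] \to - \log \E \left[ e^{- \lvert \bar L_\infty - c \rvert / \varepsilon} \right] < \infty. \]
	Since $\beta / \tau \to 0$, the bound~\eqref{eq:sandwich} shows that $\Lambda^*(D + cL)$ has the same limit. This limit is therefore convex in $c$, i.e., $\bar L_\infty + \varepsilon \zeta$ is log-concave. Letting $\varepsilon \to 0$ shows that $\bar L_\infty$ is log-concave.

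	Next, for $L \geq 1$ and $x > 0$, Lemma~\ref{lemma:moments} and H\"older's inequality give
	\[ \lVert \bar L \rVert_4 \leq C \left( 1 + x + \lVert \bar L \rVert_4 \, \P(\lvert \bar L \rvert > x)^{3/4} \right). \]
	As $\bar L$ is tight, we can choose $x$ such that $C \, \P(\lvert \bar L \rvert > x)^{3/4} \leq 1/2$ along the whole sequence. Hence $\bar L$ is bounded in $L^4$, and its first two moments converge.
\end{proof}

The condition $L \ll D$ was not used, but the condition $L \gg \beta$ cannot be dropped. Let $f$ be standard Gaussian on $\R^2$, let $A = \{x: x_2 \geq \alpha\}$, and let $g$ be centered with covariance $\mathrm{diag}(1/\beta, 1)$, where $1 \ll \beta \ll \log(1/p)$. Then $R$ has the law of $\log(1/p) + \frac12 (\beta - 1) N^2 - \frac12 \log \beta$. So~\eqref{eq:fluct} holds with $L = \beta/2$ and $\bar L_\infty = N^2 - 1$, which is not log-concave.

\section{The Gaussian setting: every centered log-concave law occurs}

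Since $g_A$ matches two moments of $f|_A$, one could expect large fluctuations of $R$ to be sums of many small contributions, and thus normal. The next result shows that this is not so, and that Theorem~\ref{thm:limit} lists all the constraints on $\bar L_\infty$.

\begin{theorem} \label{thm:converse}
	Let $f$ be standard Gaussian and $g = g_A$. Let $\nu$ be any probability law on $\R$, and let $L$ and $M$ be sequences with $1 \ll L \ll \sqrt{M}$. There are dimensions $d$ and sets $A \subset \R^d$ such that $D = M + o(L)$ and~\eqref{eq:fluct} holds with $\bar L_\infty \sim \nu$. The sets $A$ can be chosen convex if and only if $\nu$ is centered and log-concave.
\end{theorem}

The sets we use have large cubes as cross-sections. Conditioning on such a cube can be very costly in probability and yet hardly change the covariance matrix, a feature familiar from the theory of convex influences~\cite{DNS}. The density $g_A$ then recovers almost none of this cost, and we let the cost depend on one additional coordinate.

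\begin{proof}[Proof of Theorem~\ref{thm:converse}]
	The ``only if'' part is Theorem~\ref{thm:limit}. For the construction, it is enough to treat a centered law $\nu$ with density $e^{-U}$ on a compact interval $J$, with $U$ continuous on $J$, and to obtain convex sets when $U$ is convex. Indeed, every law is a weak limit of such laws, since the mean can be corrected by a small mass placed far away. Every centered log-concave law is a weak limit of such laws with $U$ convex: truncate and recenter, or use uniform laws for the Dirac mass. A diagonal argument then gives the general case.

	Let $d = m + 1$, where $m > M$ will be chosen last. Write points of $\R^d$ as $(y_0, \ldots, y_m)$, and parametrize the first coordinate by $y_0 = -L^2 + s/L$. Define $a > 0$ by $m \P(\lvert N \rvert > a) = M$, and let
	\[ \psi(s) = \frac{Ls + U(s)}{M}, \quad b(s) = a - \frac{\psi(s)}{a}, \quad A = \left\{ y: s \in J, \ \max_{1 \leq i \leq m} \lvert y_i \rvert \leq b(s) \right\}. \]
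	If $U$ is convex, then $b$ is concave and $A$ is convex.

	Write $Y_A = (-L^2 + S/L, Y_1, \ldots, Y_m)$ and $G(s) = - m \log \P(\lvert N \rvert \leq b(s))$. The density $w$ of $S$ satisfies
	\begin{equation} \label{eq:w}
		w(s) \propto \exp \left( Ls - \frac{s^2}{2L^2} - G(s) \right), \quad s \in J.
	\end{equation}
	Given $S = s$, the $Y_i$ are i.i.d.\ and distributed as $N$ conditioned on $\lvert N \rvert \leq b(s)$. Let $v(s)$ be their conditional variance and let $\bar v = \E[v(S)]$. By symmetry, the $Y_i$ are centered and $\Sigma_A$ is diagonal. If $\tilde w$ is the Gaussian density with the mean and variance of $S$, it follows that
	\begin{equation} \label{eq:decomposition}
		R = \log \frac{w(S)}{\tilde w(S)} + G(S) + Q \ \text{ with } \ Q = \frac{m}{2} \log \bar v + \frac{1 - \bar v}{2 \bar v} \sum_{i=1}^m Y_i^2.
	\end{equation}

	Let first $m \to \infty$ with $L$ and $M$ fixed. Then $a \to \infty$ and $a^2 = O(\log m)$. The usual Gaussian tail estimate gives $\P(\lvert N \rvert > b(s)) / \P(\lvert N \rvert > a) \to e^{\psi(s)}$, and hence $G \to M e^{\psi}$, uniformly on $J$. It also gives, uniformly on $J$,
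	\[ 1 - v(s) = \frac{2 b(s) e^{-b(s)^2/2}}{\sqrt{2\pi} \, \P(\lvert N \rvert \leq b(s))} = O \left( \frac{\log m}{m} \right). \]
	Thus $\E[Q] = \frac{m}{2} (\log \bar v + 1 - \bar v) = O(m^{-1} \log^2 m)$. Conditioning on $S$, we get
	\[ \Var \left( \sum_{i=1}^m Y_i^2 \right) \leq 3m + m^2 \Var(v(S)) = O(m), \]
	so that $\Var(Q) = O(m^{-1} \log^2 m)$. For each $(L, M)$ we can therefore choose $m$ such that $\E \lvert Q \rvert \leq 1$ and $\sup_J \lvert G - M e^\psi \rvert \leq 1/L$.

	Let now $L$ and $M$ grow. Since $M \psi^2 = O(L^2/M) \to 0$, we have
	\[ G(s) = M + Ls + U(s) + o(1) \ \text{ uniformly on } J. \]
	By~\eqref{eq:w}, $w \to e^{-U}$ uniformly on $J$. Hence $S \Rightarrow \nu$ and $\E[S] \to 0$, and $\log(w / \tilde w)$ remains bounded on $J$. Then~\eqref{eq:decomposition} yields $\E \lvert R - M - LS \rvert = O(1)$. It follows that $D = M + o(L)$ and that $\E \lvert \bar L - S \rvert \to 0$, which proves the result.
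\end{proof}

\section{Consequences for the estimator} \label{sec:consistency}

\subsection{The Chatterjee--Diaconis condition is necessary}

In general, the condition $n \gg e^D$ is not necessary for consistency, even for $g = g_A$. Indeed, Theorem~\ref{thm:converse} provides sets for which $\bar L_\infty = -1$, and then $e^{D - L/2}$ samples suffice by~\eqref{eq:NSC}. Convexity rules this out. The first two claims below only use Lemma~\ref{lemma:moments}, while the sharp constant in the third one comes from the classification.

\begin{theorem} \label{thm:size}
	In the convex setting, the following holds:
	\begin{itemize}
		\item if $\hat p$ is consistent, then $n \gg e^D$;
		\item $\hat p$ is consistent for every $n \gg e^D$ if and only if $\sup \sigma < \infty$;
		\item if $\hat p$ is consistent and $\sigma \gg 1 + \beta$, then $\log n \geq D + (1 - o(1)) \sigma$. The constant $1$ is optimal, even for $f$ standard Gaussian and $g = g_A$.
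	\end{itemize}
\end{theorem}

\begin{proof}
	Along a subsequence where $\sigma$ is bounded, $R - D$ is tight. By~\eqref{eq:NSC}, consistency is then equivalent to $\log n - D \to \infty$.

	Along a subsequence where $\sigma \to \infty$, the variable $(R - D)/\sigma$ is bounded in $L^4$ by Lemma~\ref{lemma:moments}. Along a further subsequence, it thus converges in distribution to some $\Xi$ with mean $0$ and variance $1$. Let $c^* \in (0, \infty]$ be the essential supremum of $\Xi$. For $c < c^*$ we have $\liminf \P(R > D + c \sigma) > 0$, whereas consistency requires $\P(R > \log n) \to 0$. Consistency therefore implies that, along this subsequence,
	\begin{equation} \label{eq:liminf}
		\liminf \frac{\log n - D}{\sigma} \geq c^* > 0.
	\end{equation}
	These two cases give the first claim. They also give the second one: if $\sigma$ is unbounded, take $n = \lceil e^{D + t} \rceil$, where $t \to \infty$ and $t \ll \sigma$ along a subsequence.

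	If $\sigma \gg 1 + \beta$, then $\Xi$ is log-concave by Theorem~\ref{thm:limit}. The standard deviation of a nonnegative log-concave variable is at most its mean~\cite{KPB}. If $c^* < \infty$, applying this to $c^* - \Xi$ gives $c^* \geq 1$, so the lower bound follows from~\eqref{eq:liminf}. For optimality, apply Theorem~\ref{thm:converse} to the law of $1 - E$. Then $\sigma / L \to 1$ by Theorem~\ref{thm:limit}, and $\hat p$ is consistent for $n = \lceil e^{D + L} \rceil$ by~\eqref{eq:NSC}.
\end{proof}

\subsection{Shape of the transition: an upper bound on $p$ before consistency}

Inside the critical window, the estimator traces out the distribution function of $\bar L_\infty$. The next lemma needs no convexity. It is a standard truncation argument, in the spirit of~\cite{BBM, CD}.

\begin{lemma} \label{lemma:profile}
	Assume that~\eqref{eq:fluct} holds with $1 \ll L \ll D$, and let $F(c) = \P(\bar L_\infty \leq c)$. If $F$ is continuous at $c$ and $n = \lceil e^{D + cL} \rceil$, then $\hat p / p \Rightarrow F(c)$.
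\end{lemma}

\begin{proof}
	Let $x_\pm = n e^{\pm \sqrt{L}}$, so that $\P(e^R \leq x_\pm) \to F(c)$. We split the sum defining $\hat p / p$ according to the value of $\ell_A(X_i)$. The terms with $\ell_A(X_i) \leq x_-$ contribute a mean $\P(e^R \leq x_-) \to F(c)$ and a variance at most $x_-/n \to 0$. The terms with $x_- < \ell_A(X_i) \leq x_+$ are nonnegative and contribute a mean $\P(x_- < e^R \leq x_+) \to 0$. By Markov's inequality, the probability that any other term is present is at most $n / x_+ \to 0$.
\end{proof}

Combined with Theorem~\ref{thm:converse}, this shows that for general events, $\hat p$ can follow any increasing profile as a function of $\log n$. The beginning of a run then gives no upper bound on $p$. For convex events the profile is S-shaped, and once its growth slows down, what remains can be bounded by Aitken's $\Delta^2$ formula.

\begin{theorem} \label{thm:Aitken}
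	Consider the convex setting, and assume that~\eqref{eq:fluct} holds with $1 + \beta \ll L \ll D$ and $\bar L_\infty$ not constant. Fix $c \in \R$ and $t > 0$. For $j = 0, 1, 2$, let $\hat p_j$ be the estimator based on the first $\lceil e^{D + (c + jt) L} \rceil$ samples. Then $\hat p_j / p \Rightarrow a_j := F(c + jt) \leq 1$. If $a_2 - a_1 < a_1 - a_0$, then
	\[ \hat p^+ := \hat p_2 + \frac{(\hat p_2 - \hat p_1)^2}{2 \hat p_1 - \hat p_0 - \hat p_2} \ \text{ satisfies } \ \frac{\hat p^+}{p} \Rightarrow a^+ \ \text{ for some constant } \ a^+ \geq 1. \]
	There are examples, with $f$ standard Gaussian and $g = g_A$, in which $a_2 < 1 = a^+$.
\end{theorem}

\begin{proof}
	By Theorem~\ref{thm:limit}, $\bar L_\infty$ has a log-concave density, so Lemma~\ref{lemma:profile} applies at every point. For $j \geq 0$, let $\delta_j = F(c + (j+1)t) - F(c + jt)$. Then $\hat p^+ / p \Rightarrow a^+ = a_2 + \delta_1^2 / (\delta_0 - \delta_1)$. The function $x \mapsto F(x + t) - F(x)$ is a convolution of log-concave functions, so it is log-concave~\cite{Prekopa}. Hence $\delta_j \leq \delta_0 (\delta_1 / \delta_0)^j$, and
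	\[ 1 - a_2 = \sum_{j \geq 2} \delta_j \leq \frac{\delta_1^2}{\delta_0 - \delta_1}, \]
	that is, $a^+ \geq 1$. Equality holds when $\bar L_\infty = E - 1$ and $c \geq -1$, and this law occurs by Theorem~\ref{thm:converse}.
\end{proof}

Thus $p$ lies asymptotically between $\hat p_2$ and $\hat p^+$, although none of the three estimators need be consistent. The formula for $\hat p^+$ only involves three values of a single run, at geometrically spaced sample sizes. We stress that the guarantee is asymptotic, and that it concerns sample sizes inside the critical window.

\section{Opening discussion: does a bounded amount of smoothing suffice?}

With enough noise, log-concavity becomes exact. In the notation of~\eqref{eq:h}, suppose that $V_1 = V - \varepsilon \lVert \cdot \rVert^2/2$ is convex for some $\varepsilon \in (0,1]$, and let $E'$ be an independent copy of $E$. The vector $(Z, \varepsilon \lVert Z \rVert^2/2 + E, V_1(Z) + E')$ has density $e^{-t-t'}$ on a convex set of triples $(z, t, t')$, and
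\[ R + (\varepsilon^{-1} - 1) E - E' \]
is an affine function of it. This variable is therefore log-concave. For $f$ standard Gaussian and $g = g_A$, the best choice is $\varepsilon = \lambda_{\min}(\Sigma_A)$. The noise level $\varepsilon^{-1} - 1$ is then the quantity which limits the moments of the likelihood ratio in~\cite[Section~4]{BFMS}. It is already of order $\log(1/p)$ for a half-space, which is too coarse to describe fluctuations on a scale $L \ll D \leq \log(1/p)$.

Theorem~\ref{thm:main} replaces the curvature of $f|_A$ by its spectral gap, and it only needs $\tau \gg \log^2 \sigma$ for $g = g_A$. We do not know whether this logarithm is necessary. Lemma~\ref{lemma:sharp} does not settle the matter, because it concerns the far tails. In view of~\eqref{eq:plus}, the logarithm would disappear from~\eqref{eq:TV} if the average of $W_2(\nu_s, \rho)^2$, with $s$ distributed as $R + \tau \zeta$, were at most $C \beta$. We conjecture that for $g = g_A$, the total variation distance from $R + \tau \zeta$ to the log-concave laws tends to zero as $\tau \to \infty$, uniformly over all dimensions and all convex events.

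\begin{thebibliography}{99}

\bibitem{AGS}
Luigi Ambrosio, Nicola Gigli, and Giuseppe Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, second ed., Birkh\"auser, Basel, 2008.

\bibitem{ASZ}
Luigi Ambrosio, Giuseppe Savar\'e, and Lorenzo Zambotti, \emph{Existence and stability for Fokker--Planck equations with log-concave reference measure}, Probab. Theory Related Fields \textbf{145} (2009), 517--564.

\bibitem{BK}
Krishnakumar Balasubramanian and Shiva Kasiviswanathan, \emph{A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures}, 2026, Preprint, arXiv:2610.07728.

\bibitem{BMN}
Karol Baron, Janusz Matkowski, and Kazimierz Nikodem, \emph{A sandwich with convexity}, Math. Pannon. \textbf{5} (1994), 139--144.

\bibitem{BFMS}
J.~Beh, E.~Flayac, J.~Morio, and F.~Simatos, \emph{Consistency considerations for rare-event importance sampling}, 2026, Preprint, arXiv:2611.10094.

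\bibitem{BBM}
G\'erard Ben~Arous, Leonid~V. Bogachev, and Stanislav~A. Molchanov, \emph{Limit theorems for sums of random exponentials}, Probab. Theory Related Fields \textbf{132} (2005), 579--612.

\bibitem{BKL}
Pierre Bizeul, Boaz Klartag, and Joseph Lehec, \emph{Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture}, 2026, Preprint, arXiv:2610.05474.

\bibitem{BM}
Sergey Bobkov and Mokshay Madiman, \emph{Concentration of the information in data with log-concave distributions}, Ann. Probab. \textbf{39} (2011), 1528--1543.

\bibitem{Borell}
Christer Borell, \emph{Convex measures on locally convex spaces}, Ark. Mat. \textbf{12} (1974), 239--252.

\bibitem{Bourgain}
Jean Bourgain, \emph{On the distribution of polynomials on high-dimensional convex sets}, Geometric aspects of functional analysis, Lecture Notes in Math., vol. 1469, Springer, Berlin, 1991, pp.~127--137.

\bibitem{Brown}
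Austin Brown, \emph{Convergence of independence Metropolis--Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability}, 2026, Preprint, arXiv:2610.34531.

\bibitem{CW}
Anthony Carbery and James Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett. \textbf{8} (2001), 233--248.

\bibitem{Chatterjee}
Sourav Chatterjee, \emph{Fluctuations of eigenvalues and second order Poincar\'e inequalities}, Probab. Theory Related Fields \textbf{143} (2009), 1--40.

\bibitem{CD}
Sourav Chatterjee and Persi Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab. \textbf{28} (2018), 1099--1135.

\bibitem{DNS}
Anindya De, Shivam Nadimpalli, and Rocco~A. Servedio, \emph{Convex influences}, 13th Innovations in Theoretical Computer Science Conference (ITCS), 2022.

\bibitem{KPB}
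Samuel Karlin, Frank Proschan, and Richard~E. Barlow, \emph{Moment inequalities of P\'olya frequency functions}, Pacific J. Math. \textbf{11} (1961), 1023--1033.

\bibitem{Letwin}
Brayden Letwin, \emph{The KLS constant is $O(\log^{1/4} n)$}, 2026, Preprint, arXiv:2607.24164.

\bibitem{McCann}
Robert~J. McCann, \emph{A convexity principle for interacting gases}, Adv. Math. \textbf{128} (1997), 153--179.

\bibitem{OV}
Felix Otto and C\'edric Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. \textbf{173} (2000), 361--400.

\bibitem{Prekopa}
Andr\'as Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973), 335--343.

\bibitem{RK}
Reuven~Y. Rubinstein and Dirk~P. Kroese, \emph{The cross-entropy method}, Springer-Verlag, New York, 2004.

\bibitem{SZ}
Zhao Song and Xinzhi Zhang, \emph{An $O(1)$ bound for the KLS constant}, 2026, Preprint, arXiv:2610.01447v2.

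\end{thebibliography}
\end{document}
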